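# How Much Exposure Bias Does a Multi-Step Loss Remove? Sharp Bounds for Time Series Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what a multi-step marginal loss guarantees about the paths of a time-series generator. A one-step error $\varepsilon$ can grow to $K\varepsilon$ per period over a horizon $K$. Suppose instead that the error is at most $\varepsilon$ at each look-ahead step separately. With total variation losses, we show that the law of every Lipschitz path quantity has error $O(\varepsilon\log K)$, and the law of every average payoff has error $O(\varepsilon\log(1/\varepsilon))$ at all horizons. With Wasserstein losses and a stable generator, average payoffs have error $O(\sqrt\varepsilon)$ at all horizons, while general path quantities still compound linearly. All four rates are sharp. The generator is Markov, but the data need not be Markov, stationary or mixing. We also give a training rule on overlapped samples whose approximation factor under misspecification is $O(\log K)$, against $\Omega(K)$ for one-step training.

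## 1 Introduction

Many simulators produce a time series by applying a one-step model to its own output. Small errors then accumulate, and an error $\varepsilon$ per step can become an error $K\varepsilon$ per period after $K$ steps. This is known as *exposure bias* [RCAZ16, RB10].

Sun, Deng, Chen and Parkes [SDCP20] propose a remedy in their decision-aware time-series conditional GAN (DAT-CGAN). They impose a separate Wasserstein loss at each look-ahead step, and argue that this removes exposure bias. Their evidence is experimental. Their generalization theorem compares empirical and population losses, and does not say what a small loss implies.

The implication is not obvious. A marginal loss looks at one future date, whereas the risk of terminal wealth and the maximum drawdown depend on the joint law of all dates. One can add a loss for a quantity known in advance, but a simulator is also used for strategies chosen after training. Marginals control expected sums by linearity. The standard route from marginals to joint laws chains the one-step errors, and this brings back the factor $K$.

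**Our Contributions.** We resolve the question up to constant factors. The table gives the worst-case Wasserstein error in the law of a decision-related quantity, normalized per period. Wasserstein losses are taken with a nonexpansive Markov generator. Total variation losses allow any Markov generator.

| Losses that are at most $\varepsilon$ | Average payoffs | All Lipschitz path quantities |
|---|---|---|
| One step only (classical) | $\min\{K\varepsilon,1\}$ | $\min\{K\varepsilon,1\}$ |
| Every step, Wasserstein | $\min\{K\varepsilon,\sqrt\varepsilon\}$ | $\min\{K\varepsilon,1\}$ |
| Every step, total variation | $\varepsilon\log\min\{K,1/\varepsilon\}$ | $\min\{\varepsilon\log K,1\}$ |

Thus a multi-step loss does give a horizon-free guarantee for average payoffs, including payoffs never used in training. For general quantities, the choice of discriminator separates linear from logarithmic compounding. We find the sharp rates for every Hölder class of discriminators between these two cases.

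The path bound comes from an exact identity that writes a path quantity as a sum of single-date tests, with small tests at short look-ahead. The identity also shows how to weight the look-ahead steps, and leads to a finite-sample guarantee.

**Related Work.** Linear compounding is the content of the simulation lemma and its relatives [KS02, RB10, AML18]. Multi-step training is studied in [VHB15, Tal17, AMKL19]. Those guarantees concern prediction errors and expected sums of rewards, rather than laws of path quantities.

Perturbation bounds for Markov chains avoid the factor $K$ under contraction or ergodicity, at the price of a mixing time [Mar96, JM17, RS18]. Our population bounds contain no mixing time. Marginal bounds are turned into pathwise bounds in [AJK14] for the Euler scheme of a one-dimensional diffusion, and [BJP+23] controls imitation trajectories through stability and added noise. One-step likelihood training has horizon-free guarantees for well-specified models [FBM24]. Under misspecification, [RBH+25] shows that its approximation factor in squared Hellinger distance is at least linear in the horizon. We show that, in the per-period transport distance, losses on pairs of dates already achieve a logarithmic factor.

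Several of our tools are classical. Dyadic decompositions of time appear in [KMT75, PU05]. The payoff bound uses Lindeberg's replacement method and Gaussian smoothing, and its extension to curves uses the binary-tree encoding of prefix sums [DNPR10]. The training rule is a minimum-distance estimator in the sense of [Yat85].

## 2 Multi-Step Wasserstein Losses for Time Series Generation

Fix $K\ge2$. For $0\le t\le K$, let $S_t$ be a Polish state space with a metric $\rho\le1$. All functions are Borel. For $\gamma\in[0,1]$, define

$$W_\gamma(\mu,\nu)=\sup\Big\{\int g\,d(\mu-\nu):\ |g(z)-g(z')|\le\rho(z,z')^\gamma\ \text{ for } z\ne z'\Big\}.$$

Then $W_1$ is the Wasserstein distance and $W_0$ is the total variation distance $\mathit{TV}$. We write $W$ for the usual Wasserstein distance on $\mathbb R$.

The *data* are any random sequence $x=(x_0,\dots,x_K)$, with history $H_s=(x_0,\dots,x_s)$. The *generator* is a sequence of Markov kernels from $S_{t-1}$ to $S_t$. Write $Q_{s,t}$ for their composition from time $s$ to time $t$, with $Q_{t,t}$ the identity. A *rollout* from a state $z$ at time $s$ is a path $y_s=z,y_{s+1},\dots,y_K$ of this chain. The *synthetic path* $y$ is a rollout from $x_0$.

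The multi-step losses are

$$e(s,t)=\mathbb E\,W_\gamma\big(\mathcal P(x_t\mid H_s),\,Q_{s,t}(x_s,\cdot)\big),\qquad \varepsilon_k=\max_s e(s,s+k).$$

The expectation is over real histories. We require no accuracy at states that only the generator visits.

In DAT-CGAN, $x_t$ consists of the latest return and several moving averages. The future state $x_{t+k}$ is a function of $x_t$ and the next $k$ returns, so it is an admissible decision-related quantity. If the data are Markov in $x_t$, then $e(t,t+k)$ with $\gamma=1$ is the corresponding term of the DAT-CGAN objective, averaged over $x_t$. Our setting differs from the experiments of [SDCP20] in two ways: the loss scores the whole state, and the generator is run recursively.

## 3 From Decision-Related Quantities to Single-Date Tests

**Decision-related quantities.** A *path quantity* is a bounded function $F$ such that

$$|F(z)-F(z')|\le\frac1K\sum_{t=1}^K\rho(z_t,z'_t)\qquad\text{whenever } z_0=z_0'.$$

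An *average payoff* is a path quantity $A(z)=K^{-1}\sum_{t=1}^Kf_t(z_t)$, where each $f_t:S_t\to[-1,1]$ is 1-Lipschitz and may depend on $z_0$. Its *payoff curve* is the sequence of partial sums $A_t(z)=K^{-1}\sum_{s\le t}f_s(z_s)$. The error of the generator on $F$ is

$$\operatorname{Err}(F)=\mathbb E\,W\big(\mathcal P(F(x)\mid x_0),\,\mathcal P(F(y)\mid x_0)\big).$$

**Single-date tests.** For an interval $I=(a,b]$ and a function $g$ on $S_b$, put

$$D_Ig=g(x_b)-(Q_{a,b}g)(x_a).$$

This is the realized value of $g$ minus the generator's forecast of it at time $a$. We allow $g$ to depend on $H_a$.

**A tree of tests.** Form a binary tree with root $(0,K]$ by splitting each interval $(a,b]$ of length at least two at $\lfloor(a+b)/2\rfloor$. Its height is $h=\lceil\log_2K\rceil$. Fix a reference state $*_t\in S_t$ for each $t$. For a path quantity $F$ and a node $I=(a,b]$, define

$$G_I(z)=\mathbb E_y\,F(x_0,\dots,x_a,\ *_{a+1},\dots,*_{b-1},\ y_b,\dots,y_K),$$

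where the expectation is only over a rollout from $y_b=z$. At the root, let $g_I=G_I$. At any other node, with parent $I^+=(a^+,b^+]$, let

$$g_I=G_I-Q_{b,b^+}G_{I^+}.$$

Each $g_I$ depends on the data only through $H_a$. The subtraction cancels the effect of $z$ on the distant future, which is the source of compounding.

**Training procedure.** For the finite-sample result, take a single countable state space with the discrete metric, and let $K=2^h$. For a stationary process $P$, let $P^{(k)}$ be the law of $(x_t,x_{t+k})$. We are given a finite class $\mathcal G$ of stationary Markov chains and observations $x_1,\dots,x_T$, where $T\ge K$.

1. For each $k\in\{1,2,4,\dots,K/2\}$, form the empirical law $\hat P^{(k)}$ of all $T-k$ overlapped pairs $(x_t,x_{t+k})$.
2. Let $\mathcal B_k$ consist of the sets $\{(z,z'):Q^{(k)}(z,z')>\tilde Q^{(k)}(z,z')\}$ for $Q,\tilde Q\in\mathcal G$.
3. Return a minimizer $\hat Q\in\mathcal G$ of $\Lambda(Q)=\max_k\max_{B\in\mathcal B_k}|Q^{(k)}(B)-\hat P^{(k)}(B)|$.

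## 4 Theoretical Results

*Question: if each look-ahead step has loss at most $\varepsilon$, how large can the error on a decision-related quantity be?*

**Assumptions and implications.** When $\gamma>0$, we assume that the generator is *$L$-stable* for some $L\ge1$. This means that rollouts from any two states $z,z'$ at any time $s$ can be coupled so that

$$\mathbb E\,\rho(y_t,y'_t)\le L\,\rho(z,z')\qquad\text{for all } t\ge s.$$

For example, $y_t=\Phi_t(y_{t-1},\xi_t)$ with independent seeds $\xi_t$ is 1-stable if each $\Phi_t$ is nonexpansive on average in its first argument. The generator need not forget its initial state. When $\gamma=0$, we make no such assumption and set $L=1$.

Throughout, $\varepsilon>0$ is an upper bound on $\varepsilon_1,\dots,\varepsilon_K$, and $\eta=L^\gamma\varepsilon$. Constants $c,C$ are positive and absolute, and $C_\gamma$ depends only on $\gamma$. Proofs are in the Appendix.

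**Lemma 4.1 (Tree identity).** *For every path quantity $F$ and every realization of the data,*

$$F(x)-\mathbb E[F(y)\mid x_0]=\sum_I D_Ig_I,$$

*where the sum is over all nodes. The root test is $(1/K)$-Lipschitz. Every other test satisfies $|g_I|\le|I^+|/K$, and is $2L$-Lipschitz if the generator is $L$-stable.*

The usual one-step decomposition has $K$ tests, each of size up to one. Here the tests at each depth have bounded total size.

**Theorem 4.2 (Path quantities).** *For every data process and every path quantity $F$:*

*(a) If $\gamma=0$, then $\operatorname{Err}(F)\le9\varepsilon\lceil\log_2K\rceil$. If $\gamma>0$, then $\operatorname{Err}(F)\le C_\gamma K^\gamma\eta$.*

*(b) If $\gamma=0$, then $\operatorname{Err}(F)\le C\sum_{k=1}^K\varepsilon_k/k$.*

*(c) Suppose the generator is $L$-stable, and the loss at look-ahead $k$ is instead the Wasserstein loss for the metric $\min\{1,LK\rho/k\}$. If these losses are at most $\varepsilon$, then $\operatorname{Err}(F)\le9\varepsilon\lceil\log_2K\rceil$.*

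Part (b) says that, with weights $1/k$, the training objective bounds the path error up to an absolute constant. Part (c) gives logarithmic compounding with Lipschitz discriminators, provided they are bounded and are allowed to be steeper at short look-ahead.

For payoffs, the horizon disappears altogether.

**Theorem 4.3 (Payoffs).** *Let $\eta\le1/4$, and define*

$$R=\begin{cases}\varepsilon\log\min\{K,1/\varepsilon\},&\gamma=0,\\[2pt] \min\{K^\gamma\eta,\ \eta^{1/(1+\gamma)}\},&0<\gamma\le1.\end{cases}$$

*For every data process and every average payoff $A$, we have $\operatorname{Err}(A)\le C_\gamma R$. If $F$ is a function of the payoff curve that is 1-Lipschitz for the supremum norm, then $\operatorname{Err}(F)\le C_\gamma R\log^{3/2}(1/\eta)$.*

**Theorem 4.4 (Sharpness).** *Fix $\gamma$, $K$, $L$ and $\varepsilon$ with $\eta\le1/4$. Each of the following occurs for some finite-state Markov data process and some $L$-stable generator, with all losses at most $\varepsilon$:*

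*(a) an average payoff has error at least $cR$;*

*(b) a path quantity has error at least $c\min\{1,\varepsilon\log K\}$ if $\gamma=0$, and at least $c\min\{1,K^\gamma\eta\}$ if $\gamma>0$.*

*There is also a 1-stable example with $\varepsilon_k\le k\varepsilon$ for all $k$, in which an average payoff has error at least $c\min\{1,K\varepsilon\}$.*

By part (b), any general bound of the form $\operatorname{Err}(F)\le\sum_k\omega_k\varepsilon_k$ with $\omega_k\ge0$ needs $\sum_k\omega_k\ge c\log K$. The weights $1/k$ therefore have the smallest possible total, up to a constant. The weights $0.8^k$ used in [SDCP20] for $K=4$ do not extend to long horizons, since in the last example the weighted loss is at most $20\varepsilon$.

We turn to the training procedure. For stationary processes, let

$$\bar d_K(P,Q)=\sup_F|\mathbb E_PF-\mathbb E_QF|,$$

where $F$ ranges over path quantities that do not depend on $x_0$. By Kantorovich duality, this is Ornstein's distance: the least expected fraction of the $K$ periods at which coupled paths disagree.

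We use the same mixing coefficients as [SDCP20]. Let $\beta_{ij}$ be the supremum of the total variation distance between the conditional laws of $(x_j,\dots,x_T)$ given two possible values of $(x_1,\dots,x_i)$ that differ only in $x_i$. Put $\Delta=\max_i\sum_{j>i}\beta_{ij}$.

**Theorem 4.5 (Learning from overlapped samples).** *Let $P$ be any stationary process, and let $\mathrm{opt}=\min_{Q\in\mathcal G}\bar d_K(P,Q)$. With probability at least $1-\delta$,*

$$\bar d_K(P,\hat Q)\le C\log K\left(\mathrm{opt}+(1+\Delta)\sqrt{\frac{\log(2|\mathcal G|^2\log_2K/\delta)}{T}}\right).$$

*In contrast, there is a class of two generators such that every rule selecting one of them from the exact one-step law $P^{(1)}$ has error at least $1/10-1/K$ on some $P$ with $\mathrm{opt}\le1/K$.*

Mixing enters only through the sampling term. The approximation factor is logarithmic however slowly the data mix.

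## 5 Guarantees for Portfolio Choice

Let the state contain the latest asset returns and the features that determined the previous position. A strategy $\pi$ then earns a per-period payoff $f^\pi(x_t)$, such as its realized return or utility. Consider any family of strategies whose payoffs are bounded by one and 1-Lipschitz after a common rescaling. For total variation losses we can take the discrete metric, and boundedness is enough.

Suppose the investor ranks strategies by the mean of the worst $\alpha$-fraction of outcomes of the average payoff, conditional on $x_0$. This is the expected shortfall criterion. Let $U(\pi)$ and $\hat U(\pi)$ denote its values under the data and under the generator. It is an average of quantiles over $[0,\alpha]$, and hence is $(1/\alpha)$-Lipschitz in $W$.

Let $\hat\pi$ maximize $\hat U$, and let $\pi$ be any competitor, both chosen measurably from $x_0$. Since $\hat U(\hat\pi)\ge\hat U(\pi)$, applying Theorem 4.3 to each of them gives

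$$\mathbb E\,[U(\pi)-U(\hat\pi)]\le\frac{2C_\gamma R}{\alpha}.$$

The regret from optimizing on the simulator is thus $O(\sqrt{L\varepsilon}/\alpha)$ with Wasserstein losses and $O(\varepsilon\log(1/\varepsilon)/\alpha)$ with total variation losses. It depends on neither the horizon nor the number of strategies. Maximum drawdown is a 2-Lipschitz function of the payoff curve, so its law is also controlled at all horizons.

Lemma 4.1 has a financial reading as well. The test $D_Ig_I$ is the gain on a European claim bought at time $a$ at the generator's price. The lemma replicates a path-dependent claim exactly by rolling European claims at about $\log_2K$ maturity scales, with payoff sizes proportional to maturity.

## 6 Conclusion

A multi-step marginal loss controls the law of every average payoff at all horizons. For arbitrary path quantities, it reduces compounding from $K$ to $\log K$ with bounded discriminators, and gives no worst-case reduction with ordinary Wasserstein discriminators.

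Some questions remain. The lower bound for path quantities with $\gamma>0$ uses a state whose dimension grows with $K$. We do not know whether the logarithmic factor for payoff curves is needed. The finite-sample theorem covers total variation losses and finite classes, and we do not analyze gradient training.

## References

[AJK14] A. Alfonsi, B. Jourdain, A. Kohatsu-Higa. Pathwise optimal transport bounds between a one-dimensional diffusion and its Euler scheme. *Annals of Applied Probability* 24, 2014.

[AMKL19] K. Asadi, D. Misra, S. Kim, M. Littman. Combating the compounding-error problem with a multi-step model. arXiv:1905.13320, 2019.

[AML18] K. Asadi, D. Misra, M. Littman. Lipschitz continuity in model-based reinforcement learning. *ICML*, 2018.

[BJP+23] A. Block, A. Jadbabaie, D. Pfrommer, M. Simchowitz, R. Tedrake. Provable guarantees for generative behavior cloning: bridging low-level stability and high-level behavior. arXiv:2307.14619, 2023.

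[DNPR10] C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. *STOC*, 2010.

[FBM24] D. Foster, A. Block, D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. *NeurIPS*, 2024.

[JM17] J. Johndrow, J. Mattingly. Coupling and decoupling to bound an approximating Markov chain. arXiv:1706.02040, 2017.

[KMT75] J. Komlós, P. Major, G. Tusnády. An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* 32, 1975.

[KR08] L. Kontorovich, K. Ramanan. Concentration inequalities for dependent random variables via the martingale method. *Annals of Probability* 36, 2008.

[KS02] M. Kearns, S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning* 49, 2002.

[Mar96] K. Marton. Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. *Annals of Probability* 24, 1996.

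[PU05] M. Peligrad, S. Utev. A new maximal inequality and invariance principle for stationary sequences. *Annals of Probability* 33, 2005.

[RB10] S. Ross, J. A. Bagnell. Efficient reductions for imitation learning. *AISTATS*, 2010.

[RBH+25] D. Rohatgi, A. Block, A. Huang, A. Krishnamurthy, D. Foster. Computational-statistical tradeoffs at the next-token prediction barrier. *COLT*, 2025.

[RCAZ16] M. Ranzato, S. Chopra, M. Auli, W. Zaremba. Sequence level training with recurrent neural networks. *ICLR*, 2016.

[RS18] D. Rudolf, N. Schweizer. Perturbation theory for Markov chains via Wasserstein distance. *Bernoulli* 24, 2018.

[SDCP20] H. Sun, Z. Deng, H. Chen, D. Parkes. Decision-aware conditional GANs for time series data. arXiv:2009.12682, 2020.

[Tal17] E. Talvitie. Self-correcting models for model-based reinforcement learning. *AAAI*, 2017.

[VHB15] A. Venkatraman, M. Hebert, J. A. Bagnell. Improving multi-step prediction of learned time series models. *AAAI*, 2015.

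[Yat85] Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics* 13, 1985.

## Appendix A: Omitted Proofs

We use two facts throughout. First, suppose $g$ depends on the data only through $H_a$, has oscillation $\sup g-\inf g\le B$, and is $M$-Lipschitz. Since $\min\{B,M\rho\}\le B^{1-\gamma}M^\gamma\rho^\gamma$, conditioning on $H_a$ gives

$$|\mathbb E\,D_{(a,b]}g|\le B^{1-\gamma}M^\gamma\,e(a,b).\tag{1}$$

When $\gamma=0$, only the oscillation is needed, and Lipschitz estimates on tests can be ignored.

Second, there is a function $\varphi(x_0,\cdot)$, 1-Lipschitz in its second argument, such that

$$\operatorname{Err}(F)=\mathbb E\,\varphi(x_0,F(x))-\mathbb E\,\varphi(x_0,F(y)).\tag{2}$$

Indeed, take a primitive of the sign of the difference of the two conditional distribution functions. This choice is jointly measurable. We suppress the dependence on $x_0$ from now on.

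### A.1 Proof of Lemma 4.1

Let $V_t=\mathbb E_yF(x_0,\dots,x_t,y_{t+1},\dots,y_K)$, with a rollout from $x_t$. For a leaf $I=(t-1,t]$ we have $D_IG_I=V_t-V_{t-1}$. For an internal node $J=(a,b]$ with children $(a,u]$ and $(u,b]$, the definition of $D$ gives

$$D_{(a,u]}(Q_{u,b}G_J)+D_{(u,b]}G_J=D_JG_J.$$

Therefore

$$\sum_ID_Ig_I=\sum_ID_IG_I-\sum_{J\text{ internal}}D_JG_J=\sum_{t=1}^K(V_t-V_{t-1})=V_K-V_0,$$

which is the identity.

The root test is $F(x_0,*_1,\dots,*_{K-1},z)$, and is $(1/K)$-Lipschitz. For any other node $I=(a,b]$, the Markov property gives

$$(Q_{b,b^+}G_{I^+})(z)=\mathbb E_yF(x_0,\dots,x_{a^+},*_{a^++1},\dots,*_{b^+-1},y_{b^+},\dots,y_K),$$

with a rollout from $y_b=z$. Use the same rollout in $G_I(z)$. The two arguments of $F$ differ only at times strictly between $a^+$ and $b^+$, so $|g_I|\le|I^+|/K$. Under stability, coupling the rollouts from $z$ and $z'$ shows that each of the two expectations is $L$-Lipschitz. ∎

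### A.2 Proof of Theorem 4.2

The composition $\varphi\circ F$ in (2) is again a path quantity. So it suffices to bound $|\mathbb EF(x)-\mathbb EF(y)|$.

At depth $j\in\{1,\dots,h\}$ there are at most $2^j$ nodes. Their lengths are $\lfloor K/2^j\rfloor$ or $n_j=\lceil K/2^j\rceil$, and $2^{h-j-1}<n_j\le2^{h-j}$. Their parents have length at most $2^{h-j+1}<4K2^{-j}$. By Lemma 4.1, their tests have oscillation at most $8\cdot2^{-j}$. Writing $e(I)=e(a,b)$, the lemma and (1) give

$$|\mathbb EF(x)-\mathbb EF(y)|\le\frac{\varepsilon_K}{K}+8L^\gamma\sum_{j=1}^h2^{j\gamma}\max_{I\text{ at depth }j}e(I).\tag{3}$$

This proves (a).

For (b), convexity of $\mathit{TV}$ and its contraction under Markov kernels give $e(s,t)\le e(s,u)+e(u,t)$ for $s\le u\le t$. Hence $\varepsilon_k\le\varepsilon_l+\varepsilon_{k-l}$ for $0\le l\le k$, with $\varepsilon_0=0$. In particular $\varepsilon_K/K\le\varepsilon_1$. Averaging over $l$ gives $\varepsilon_k\le\frac2{k+1}\sum_{l\le k}\varepsilon_l$. A node at depth $j$ thus has $e(I)\le\frac2{n_j}\sum_{l\le n_j}\varepsilon_l$. Substitute this in (3) and use

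$$\sum_{j\le h:\ n_j\ge l}\frac1{n_j}\le\sum_{i\ge0:\ 2^i\ge l}2^{1-i}\le\frac4l.$$

For (c), a node at depth $j\ge1$ with length $k$ has $2^j<2K/k$. So

$$|g_I(z)-g_I(z')|\le\min\{8\cdot2^{-j},\,2L\rho(z,z')\}\le8\cdot2^{-j}\min\{1,\,LK\rho(z,z')/k\}.$$

Each depth contributes at most $8\varepsilon$, and the root contributes at most $\varepsilon/K$. ∎

Applying (1) to the increments $V_t-V_{t-1}$ alone gives the classical bound $KL^\gamma\varepsilon_1$ in the first row of the table.

### A.3 Proof of Theorem 4.3

We treat vector payoffs, which will also cover curves. Let $f_t:S_t\to\mathbb R^n$ be 1-Lipschitz and bounded by one in the Euclidean norm $|\cdot|$, and define $A$ and $A_t$ as before. We write $\nabla^r\psi$ for the $r$th derivative of $\psi$, viewed as a multilinear form with its operator norm.

**Lemma A.1.** *Let $1\le\theta\le K$ be an integer and let $w\ge1$. Suppose $\psi:\mathbb R^n\to\mathbb R$ is smooth, has oscillation at most $6w/\theta$ on the unit ball, and satisfies*

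$$M_r:=\sup\|\nabla^r\psi\|\le2(\theta\sqrt r)^{r-1}\qquad(r\ge1).$$

*Then $|\mathbb E\psi(A(x))-\mathbb E\psi(A(y))|\le Cw\eta\,\theta^\gamma$.*

*Proof.* Let $z^{(s)}$ be the hybrid path that follows the data through time $s$ and a rollout from $x_s$ afterwards. Split $(0,K]$ into $\theta$ blocks of length at most $2K/\theta$. By telescoping, it suffices to show for each block $(a,b]$ that

$$|\mathbb E\psi(A(z^{(b)}))-\mathbb E\psi(A(z^{(a)}))|\le Cw\eta\,\theta^{\gamma-1}.\tag{4}$$

Let $O(z)=K^{-1}\sum_{t\notin(a,b]}f_t(z_t)$ be the payoff outside the block. Expanding in the payoff inside the block,

$$\psi(A(z))=\sum_{r\ge0}\frac1{r!\,K^r}\sum_{t_1,\dots,t_r\in(a,b]}\nabla^r\psi(O(z))\big[f_{t_1}(z_{t_1}),\dots,f_{t_r}(z_{t_r})\big].\tag{5}$$

The bounds on $M_r$ make the Taylor remainder tend to zero, and the series converges absolutely and uniformly.

Fix $r$ and $t_1,\dots,t_r$, and let $\Phi(z)$ be the corresponding multilinear term. List the distinct times among $a,t_1,\dots,t_r,b$ as $a=s_0<\dots<s_p=b$, so that $p\le r+1$. The function $\Phi$ does not involve any time strictly between $s_{i-1}$ and $s_i$. Consequently

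$$\mathbb E\Phi(z^{(s_i)})-\mathbb E\Phi(z^{(s_{i-1})})=\mathbb E\,D_{(s_{i-1},s_i]}g,$$

where $g(u)$ is the expectation of $\Phi$ with the data through time $s_{i-1}$ and a rollout from $u$ at time $s_i$. This test depends on the data only through $H_{s_{i-1}}$. Thus the term uses at most $r+1$ losses, however long the block is.

Put $m_r=2(r+1)^{r/2}$. Coupling the rollouts from two states shows that $g$ has Lipschitz constant at most

$$L(rM_r+M_{r+1})\le L(r+1)m_r\theta^r,$$

where the term $rM_r$ is absent for $r=0$. The oscillation of $g$ is at most $2M_r\le2m_r\theta^{r-1}$ for $r\ge1$, and at most $6w/\theta$ for $r=0$. In both cases, (1) and summation over $i$ give

$$|\mathbb E\Phi(z^{(b)})-\mathbb E\Phi(z^{(a)})|\le3w\eta\,(r+1)^2m_r\,\theta^{r-1+\gamma}.$$

There are at most $(2K/\theta)^r$ terms of order $r$ in (5). The left side of (4) is therefore at most

$$3w\eta\,\theta^{\gamma-1}\sum_{r\ge0}\frac{2^r(r+1)^2m_r}{r!},$$

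and this series converges. ∎

**Lipschitz functions of vector payoffs.** Let $\varphi$ be 1-Lipschitz for a seminorm $\|\cdot\|_*\le|\cdot|$. Let $Z$ be a standard Gaussian vector in $\mathbb R^n$, and put $w=\max\{1,\mathbb E\|Z\|_*\}$. We claim that

$$|\mathbb E\varphi(A(x))-\mathbb E\varphi(A(y))|\le C_\gamma wR.\tag{6}$$

Set $\varphi_\theta(v)=\mathbb E\varphi(v+Z/\theta)$. Then $|\varphi-\varphi_\theta|\le w/\theta$ and $\|\nabla^r\varphi_\theta\|\le(\theta\sqrt r)^{r-1}$. To see the latter for $r\ge2$, write the Gaussian kernel as a convolution of $r-1$ equal Gaussian kernels. Put one directional derivative on $\varphi$ and one on each kernel. Each differentiated kernel has $L^1$ norm at most $\theta\sqrt{r-1}$.

Let $N=\min\{K,\eta^{-1/(1+\gamma)}\}\ge2$ and $J=\lfloor\log_2N\rfloor$. Decompose

$$\varphi=\varphi_1+\sum_{j=1}^J(\varphi_{2^j}-\varphi_{2^{j-1}})+\chi.$$

Lemma A.1 applies to $\varphi_1$ with $\theta=1$, and to the $j$th difference with $\theta=2^j$. These terms contribute at most $Cw\eta\sum_{j=0}^J2^{j\gamma}\le C_\gamma wR$.

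The remainder $\chi=\varphi-\varphi_{2^J}$ is 2-Lipschitz and has oscillation at most $4w/N$. If $N<K$, it contributes at most $4w/N=4w\eta N^\gamma$. If $N=K$, telescope over single steps. Each of the $K$ tests has oscillation at most $4w/K$ and Lipschitz constant at most $2L$, so (1) again gives a total of at most $4w\eta N^\gamma$. This proves (6). Taking $n=1$ and using (2) proves the first claim of the theorem.

**Payoff curves.** Let $f_t$ be scalar again, and put $q=\lceil\log_2(1/\eta)\rceil$. Assign time $t$ to group $\lceil2^qt/K\rceil$. Replacing $A_t$ by its value at the end of its group changes the curve by at most $2^{-q}\le\eta$.

Build a complete binary tree over the $2^q$ groups, some of which may be empty, and use its nodes as coordinates. Let $v_t$ be the indicator vector of the $q+1$ nodes containing the group of $t$, divided by $\sqrt{q+1}$. The first $i$ groups form a disjoint union of at most $q+1$ nodes. Let $u_i$ be the indicator vector of these nodes, also divided by $\sqrt{q+1}$. Then $|v_t|=1$ and $|u_i|\le1$. The value of the curve after group $i$ is

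$$(q+1)\Big\langle u_i,\ \frac1K\sum_tf_t(x_t)v_t\Big\rangle.$$

So, up to an error $\eta$, the quantity $F$ is a $(q+1)$-Lipschitz function of a vector payoff, for the seminorm $\|v\|_*=\max_i|\langle u_i,v\rangle|$. The Gaussian maximal inequality gives $w\le C\sqrt q$. By (2) and (6), $\operatorname{Err}(F)\le C_\gamma q^{3/2}R+2\eta$. Since $R\ge c\eta$, the second claim follows. ∎

### A.4 Proof of Theorem 4.4

We write $\oplus$ for addition modulo two. If $np\le1/2$, then

$$\mathbb P(\mathrm{Bin}(n,p)\text{ is odd})=\tfrac12\big(1-(1-2p)^n\big)\ge np/2.\tag{7}$$

**Total variation losses.** Let $K'=2^{\lfloor\log_2K\rfloor}$. Choose an integer $1\le\ell\le\log_2K'$ and put $p=\min\{1/2,\varepsilon\ell/2\}$. The initial state is a uniform level $j\in\{1,\dots,\ell\}$. Later states are $(j,\sigma_t)$ with $\sigma_t\in\{0,1\}$, under the discrete metric.

Given $j$, split $\{1,\dots,K'\}$ into $2^j$ cells of length $m=K'/2^j$, and group these into consecutive pairs. The generator holds $\sigma$ constant on each cell, with independent Bernoulli$(p)$ values. The data hold $\sigma$ constant on each pair, with independent Bernoulli$(p)$ values. Both set $\sigma_t=0$ after time $K'$.

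The two forecasts from $s$ to $t$ agree unless $s$ and $t$ lie in different cells of the same pair. For given $s$ and $t$ this happens at no more than one level, where the expected total variation distance is $2p(1-p)$. So every loss is at most $2p/\ell\le\varepsilon$.

For (b), take $\ell=\log_2K'$. Let $F=K^{-1}\sum_t|\sigma_t-\sigma_{t+m}|$, with $t$ ranging over the first cell of each pair. This path quantity vanishes on the data. Under the generator its mean is $(K'/K)p(1-p)\ge p/4$.

For (a), take $\ell=\lfloor\min\{\log_2K,\frac12\log_2(1/\varepsilon)\}\rfloor\ge1$. Then $p=\varepsilon\ell/2$ and $2^jp\le4^\ell\varepsilon/2\le1/2$. The payoff $A=K^{-1}\sum_t\sigma_t$ lies in $(2m/K)\mathbb Z$ on the data. Under the generator it has the law of $(m/K)\mathrm{Bin}(2^j,p)$. Test against the distance to $(2m/K)\mathbb Z$. By (7),

$$\operatorname{Err}(A)\ge\frac{K'}{K}\cdot\frac p2\ge\frac{\varepsilon\ell}{8}\ge cR.$$

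**Payoffs for $\gamma>0$.** Put

$$N=\big\lfloor\min\{K/2,(2\eta)^{-1/(1+\gamma)}\}\big\rfloor,\qquad p=\eta N^\gamma,\qquad m=\lfloor K/(2N)\rfloor.$$

Then $N\ge1$, $Np\le1/2$ and $m\ge K/(4N)$. Let $b_1,\dots,b_N$ be independent fair bits and let $\sigma_0=0$. The generator tracks their parity, $\sigma_i=\sigma_{i-1}\oplus b_i$. The data use $\sigma_i=\sigma_{i-1}\oplus b_i\oplus\xi_i$, where the $\xi_i$ are independent Bernoulli$(p)$ bits.

The initial state is fixed. It is followed by $N$ rounds of $m$ periods each. In round $i$ the state is $(b_i,\sigma_i/(LN))$, with the supremum metric. After the last round the state is the real number $\sigma_N/N$. Coupling rollouts with the same future bits shows that the generator is $L$-stable.

Count time zero as round zero. A forecast from one round to the next has loss at most $p(LN)^{-\gamma}=\varepsilon$. Forecasts to any later round are uniform on four states in both models. Forecasts of $\sigma_N/N$ made before round $N$ are uniform on two states in both models. All remaining forecasts are deterministic and agree.

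Pay $b_i$ in each period of round $i$, pay $\sigma_N/N$ in each of the next $Nm$ periods, and pay zero afterwards. These payoffs are 1-Lipschitz, and

$$A=\frac mK\Big(\sum_ib_i+\sigma_N\Big).$$

The integer in parentheses is always even under the generator. On the data it is odd exactly when $\sum_i\xi_i$ is odd. Testing against the distance to $(2m/K)\mathbb Z$ and using (7),

$$\operatorname{Err}(A)\ge\frac mK\cdot\frac{Np}2\ge\frac{\eta N^\gamma}8\ge cR.$$

**Path quantities for $\gamma>0$.** Put $N=\lfloor K/2\rfloor$ and $p=\min\{1,\eta N^\gamma\}$. Take independent fair bits $b_i$ and Bernoulli$(p)$ bits $\xi_i$. The generator records $c_i=b_i$, and the data record $c_i=b_i\oplus\xi_i$. The initial state is fixed. For $1\le t\le N$ the state is $(b_t,c_1,\dots,c_t)$, with metric

$$\max\Big\{|b-b'|,\ \frac1{LN}\sum_i|c_i-c'_i|\Big\}.$$

For $t>N$ the state is $(c_1,\dots,c_N)$, with metric $N^{-1}\sum_i|c_i-c_i'|$. Common future bits again show that the generator is $L$-stable.

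New record entries are independent fair bits in both models. Hence forecasts for $t>N$ agree. Forecasts for $t\le N$ can be coupled to differ only in $c_t$, and only with probability $p$. Every loss is thus at most $p(LN)^{-\gamma}\le\varepsilon$.

Define

$$F(z)=\frac1K\sum_{t=N+1}^{2N}\frac1N\sum_{i=1}^N|b_i-c_i^{(t)}|,$$

where $b_i$ is read from $z_i$ and $c^{(t)}$ from $z_t$. This is a path quantity. It vanishes under the generator and has mean $Np/K\ge p/3$ on the data, which proves (b).

**One-step losses.** This example is standard [RB10]. The data stay at state 0. The generator moves to an absorbing state 1 with probability $\varepsilon$ per step. It is 1-stable, and $\varepsilon_k\le k\varepsilon$. Its mean fraction of time in state 1 is $K^{-1}\sum_t(1-(1-\varepsilon)^t)\ge c\min\{1,K\varepsilon\}$. ∎

### A.5 Proof of Theorem 4.5

For stationary processes, let $\Pi(P,Q)=\max_k\mathit{TV}(P^{(k)},Q^{(k)})$, where $k$ ranges over $1,2,4,\dots,K/2$.

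**Lemma A.2.** *For any stationary $P$ and $Q$, we have $\Pi(P,Q)\le4\bar d_K(P,Q)$. If both are Markov, then also $\bar d_K(P,Q)\le11h\,\Pi(P,Q)$.*

*Proof.* For any set $B$ of pairs, $(2K)^{-1}\sum_{t=1}^{K-k}\mathbf 1_B(z_t,z_{t+k})$ is a path quantity, since each date enters at most two terms. As $K-k\ge K/2$, the first inequality follows.

For the second, treat $P$ as the data and the kernel of $Q$ as the generator. The stationary marginals differ by at most $\Pi$ in total variation, so $\varepsilon_k\le2\Pi$ at each of the listed lags. Since $K=2^h$, the tests at depth $j$ have look-ahead $K/2^j$ and oscillation at most $4\cdot2^{-j}$. By Lemma 4.1 and (1), each depth contributes at most $8\Pi$. The root contributes at most $\varepsilon_K/K\le\varepsilon_1\le2\Pi$. Changing the rollout's initial law to that of $Q$ costs at most $\Pi$. The total is $(8h+3)\Pi\le11h\Pi$. ∎

Let $\Gamma=\max_k\max_{B\in\mathcal B_k}|P^{(k)}(B)-\hat P^{(k)}(B)|$, and let $Q^*$ attain $\mathrm{opt}$. The sets in $\mathcal B_k$ attain the total variation distances between members of $\mathcal G$. Hence

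$$\Pi(\hat Q,Q^*)\le\Lambda(\hat Q)+\Lambda(Q^*)\le2\Lambda(Q^*)\le8\,\mathrm{opt}+2\Gamma.$$

Both $\hat Q$ and $Q^*$ are Markov, even if $P$ is not. Lemma A.2 and the triangle inequality give

$$\bar d_K(P,\hat Q)\le(1+88h)\,\mathrm{opt}+22h\,\Gamma.$$

We now use Theorem 1.1 of [KR08]. On a countable state space, if changing one coordinate changes $\Psi(x_1,\dots,x_T)$ by at most $b$, then

$$\mathbb P(|\Psi-\mathbb E\Psi|\ge u)\le2\exp\Big(-\frac{u^2}{2Tb^2(1+\Delta)^2}\Big).$$

For $\Psi=\hat P^{(k)}(B)$ we can take $b=2/(T-k)\le4/T$, and $\mathbb E\Psi=P^{(k)}(B)$. A union bound over at most $h|\mathcal G|^2$ sets shows that, with probability at least $1-\delta$,

$$\Gamma\le(1+\Delta)\sqrt{32\log(2h|\mathcal G|^2/\delta)/T}.$$

This proves the upper bound.

For the lower bound, let $Q_1$ and $Q_2$ be chains on $\{0,1\}$ with uniform marginals. The chain $Q_1$ never changes state, and $Q_2$ flips with probability $\frac2K(1-\frac1K)$ per step. Let $P_2=Q_2$. Let $P_1$ be $Q_1$ observed through independent flips of probability $1/K$. Then $P_1^{(1)}=P_2^{(1)}$, and both processes have $\mathrm{opt}\le1/K$. By Lemma A.2 at lag $K/2$,

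$$\bar d_K(Q_1,Q_2)\ge\frac{1-(1-2/K)^K}{8}\ge\frac{1-e^{-2}}8>\frac1{10}.$$

A rule that sees only the one-step law makes the same choice for both processes. Choosing $Q_1$ gives error above $1/10$ on $P_2$, and choosing $Q_2$ gives error above $1/10-1/K$ on $P_1$.

The same conclusion holds with $\Delta$ bounded uniformly in $T$. Let $Q_1$ flip with a sufficiently small positive probability, and adjust $Q_2$ to keep the one-step laws equal. The strict inequality above persists by continuity. ∎
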